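# Equal Exit Probabilities Make Decentralized Hidden Markov Filtering Uniformly Near-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning, networked agents track a hidden state by combining private signals with their neighbors' beliefs. When the state changes over time, the natural benchmark is the centralized hidden Markov filter. We determine how closely this filter is followed by the Diffusion $\alpha$-HMM strategy of Sui, Zheng, Leng and Vlaski, with log-likelihoods weighted by inverse centrality. If the state has exit probability $\alpha$, every agent's belief is within $O(\sqrt\alpha\log(1/\alpha))$ of the centralized posterior in mean, and its error probability is at most $1+O(1/\log(1/\alpha))$ times the Bayes error. Both bounds are uniform over all likelihood models with a given bound on the log-likelihood ratios, and they need no identifiability. On an incomplete graph, no decentralized strategy improves the second rate, or the first by more than the logarithm. For identifiable models, the strategy makes a bounded number of extra mistakes per state change, even if the true dynamics are non-Markov, provided their exit probabilities are of order $\alpha$. Finally, the uniform guarantees fail for general transition matrices: agents using the true model can be almost always wrong while the centralized filter is almost always right.

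## I. Introduction and Related Work

Social learning studies how agents on a graph can infer an unknown state when each sees part of the data and communicates only with its neighbors. A basic question is how much this restriction costs. For a static state, geometric pooling of beliefs learns exponentially fast [2], but the ratio of its error probability to the centralized one need not tend to one [3]. No decentralized strategy removes this gap [4].

Less is known when the state moves. For a fixed identifiable model and a small switching rate $\alpha$, adaptive social learning [5] attains the centralized scaling law [6], which is of order $\alpha\log(1/\alpha)$ [7]. Consensus rules have also been analyzed for detecting a single change [8]. The work closest to ours is [9], which bounds the Kullback–Leibler (KL) divergence between the centralized posterior and the beliefs of the Diffusion HMM strategy. That bound is of order $1/\alpha$ for slowly switching chains, and its authors note that it misses the effect of informative signals.

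Sui, Zheng, Leng and Vlaski [1] simplified this strategy by imposing equal exit probabilities, and observed good tracking in experiments. Their error bound concerns a constant state, and requires the identifiability of every neighborhood to exceed the largest possible noise. In this paper the state does change, and the signals may be arbitrarily weak.

Consider $N$ agents and a stationary process $(\theta_i)_{i\in\mathbb Z}$ on a set $\Theta$ of $M\ge2$ states. Given the state path, the signals $\xi_{k,i}$ are independent over agents $k$ and times $i$, with densities $L_k(\cdot|\theta_i)$. Write $\xi_i=(\xi_{k,i})_k$ and $L_\theta=\prod_kL_k(\cdot|\theta)$. Let $\mathcal F_i$ be generated by all signals up to time $i$. The centralized posterior is
$$\mu_i^\star(\theta)=\mathbb P[\theta_i=\theta\mid\mathcal F_i].$$

**Assumption 1 (Primitive network).** The weight matrix $A=[A_{\ell k}]$ is left-stochastic and primitive. Its Perron vector is $\pi$, so $A\pi=\pi$, $\pi_k>0$ and $\sum_k\pi_k=1$.

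**Assumption 2 (Bounded log-likelihood ratios).** For a given $B>0$,
$$\omega\triangleq\sup_{k,\xi,a,b}\left|\log\frac{L_k(\xi|a)}{L_k(\xi|b)}\right|\le B .$$

Boundedness is also assumed for the bounds in [1] and [9]. We measure identifiability by Hellinger distances:
$$d_{ab}^2=\int\big(\sqrt{L_a}-\sqrt{L_b}\big)^2,\qquad d=\min_{a\ne b}d_{ab}.$$
These may vanish, or depend on $\alpha$ in any way.

### A. Diffusion $\alpha$-HMM

Fix $0<\alpha<1/M$. The *equal-exit chain* moves from its current state to each other state with probability $\alpha$. The agents run
$$\psi_{k,i}(\theta)\propto\big((1-\alpha M)\mu_{k,i-1}(\theta)+\alpha\big)\,L_k(\xi_{k,i}|\theta)^{1/\pi_k},\tag{1}$$
$$\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{A_{\ell k}}.\tag{2}$$

This is the strategy of [1], except for the exponent $1/\pi_k$. Without it, the network would process $\prod_kL_k^{\pi_k}$ instead of the joint likelihood. The correction is known: it is the step-size $\gamma=N$ of [9] for doubly stochastic weights, and it is used for static states in [3].

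Each agent chooses a maximizer of its belief. We write $p_k^e$ for the steady-state probability that agent $k$ chooses wrongly, and $p_\star^e=\mathbb E[1-\max_\theta\mu_i^\star(\theta)]$ for the Bayes error.

### B. Dynamics of the Network Belief in Steady State

Put $\beta=\alpha/(1-\alpha M)$. For a pair of states $a,b$, define
$$x^{ab}_{k,i}=\log\frac{\mu_{k,i}(a)}{\mu_{k,i}(b)},\qquad n^{ab}_{k,i}=\log\frac{1+\beta/\mu_{k,i}(a)}{1+\beta/\mu_{k,i}(b)},\qquad \zeta^{ab}_{k,i}=\frac1{\pi_k}\log\frac{L_k(\xi_{k,i}|a)}{L_k(\xi_{k,i}|b)}.$$
As vectors indexed by the agents, and with superscripts omitted, these obey
$$x_i=A^\top(x_{i-1}+n_{i-1}+\zeta_i).\tag{3}$$

As usual for diffusion strategies [10], we separate the network average from the disagreement. The *network belief* is $\nu_i\propto\prod_k\mu_{k,i}^{\pi_k}$. The disagreement $\delta_i=x_i-(\pi^\top x_i)\mathbf 1$ satisfies
$$\delta_i=(A^\top-\mathbf 1\pi^\top)(\delta_{i-1}+n_{i-1}+\zeta_i).\tag{4}$$

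We first show that $\nu_i$ is itself a hidden Markov filter, with perturbed exit probabilities. We then bound the effect of this perturbation on beliefs and decisions, and prove converse bounds. Finally, we show what goes wrong with unequal exit probabilities.

## II. Optimality Analysis

Assumptions 1 and 2 are in force throughout. Unless stated otherwise, constants depend only on $A$, $M$ and $B$.

**Lemma 1.** (a) For every two-sided signal sequence, (1)–(2) has exactly one two-sided solution in positive beliefs. It depends causally on the signals. The log-belief ratios of any run started from positive beliefs approach those of this solution at rate $(1-\alpha)^i$.

(b) If $\alpha\le1/(2M)$, this solution satisfies
$$\nu_i(\theta)\propto L_\theta(\xi_i)\big(\nu_{i-1}(\theta)+\beta r_i(\theta)\big),\qquad 1\le r_i(\theta)\le1+C\omega^2,\tag{5}$$
where $r_i$ is $\mathcal F_{i-1}$-measurable.

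*Proof:* See Appendix A.

All statements below refer to this steady-state solution. For the equal-exit chain, $\mu_i^\star$ satisfies (5) with $r_i\equiv1$. Lemma 1 alone does not make the two filters close, because its bound on $r_i-1$ does not shrink with $\alpha$, while the filters can remember $1/\alpha$ steps. Our main result shows that they are close nonetheless.

**Theorem 1 (Beliefs).** Let the state follow the equal-exit chain with parameter $\alpha$. For every likelihood model and every agent $k$,
$$\mathbb E\|\mu_{k,i}-\mu_i^\star\|_1\le C\sqrt\alpha\,\log(1/\alpha).\tag{6}$$

*Proof:* See Appendix B.

Both beliefs are bounded below by a constant times $\alpha$. Hence (6) gives $\mathbb E\,D_{\rm KL}(\mu_i^\star\|\mu_{k,i})\le C\sqrt\alpha\log^2(1/\alpha)$, whereas the bound of [9] on this quantity diverges as $\alpha\to0$.

The difficulty in Theorem 1 is that the distances $d_{ab}$ can lie on many scales. Strong signals about one pair of states create disagreement of order one, which might corrupt the slow inference about another pair. The proof groups the states into blocks separated by a distance $\tau$. Up to logarithms, the perturbation at this scale has size $\tau$, and revealing the path of blocks changes the posterior by $\sqrt\alpha/\tau$. The product does not depend on $\tau$. The second estimate relies on equal exit probabilities, under which the chain enters every subset of states uniformly and independently of its past.

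**Theorem 2 (Decisions).** (a) For the equal-exit chain with parameter $\alpha$, every likelihood model and every agent $k$,
$$p_k^e\le\Big(1+\frac{C}{\log(1/\alpha)}\Big)p_\star^e.\tag{7}$$
If $d>0$, then also
$$p_k^e-p_\star^e\le C\alpha\,\omega^2/d^2.\tag{8}$$

(b) Let the state be any stationary process such that, for some $K\ge1$,
$$\alpha/K\le\mathbb P[\theta_i=b\mid\theta_j,\ j<i]\le K\alpha\qquad\text{for all }b\ne\theta_{i-1}.$$
If $d>0$, then $p_k^e-p_\star^e\le C\alpha/d^2$, where $C$ also depends on $K$.

*Proof:* See Appendix C.

By (7), the multiplicative gap of the static problem [3], [4] disappears in slow tracking, uniformly over likelihood models. Bound (8) stays of order $\alpha$ when all signals are weakened together, so that $\omega/d$ remains bounded.

Part (b) bounds the cost of the simplification proposed in [1]. Its benchmark knows all the data and the true dynamics. For a fixed identifiable model and Markov switching, this benchmark makes of order $\log(1/\alpha)$ mistakes per state change [7]. Decentralization and ignorance of the dynamics together add only $O(1)$ mistakes per change. The strategy therefore attains the optimal leading constant as well as the scaling law of [6].

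The next result applies to any strategy in which information travels one edge per time step, the constraint formalized in [4].

**Theorem 3 (Converse).** Suppose agent $k$ does not receive directly from some agent $\ell\ne k$. Let the state follow the equal-exit chain. There is $c>0$ such that, for all small $\alpha$:

(a) for some likelihood model, every decentralized strategy has $\mathbb E\|\mu_{k,i}-\mu_i^\star\|_1\ge c\sqrt\alpha$;

(b) for some identifiable model not depending on $\alpha$, every decentralized strategy has $p_k^e-p_\star^e\ge c\alpha$ and $p_k^e\ge(1+c/\log(1/\alpha))p_\star^e$.

*Proof:* See Appendix D.

Thus the dependence on $\alpha$ in Theorem 2 is optimal among all decentralized strategies, even those that forward raw data. We do not know whether the logarithm in (6) is needed. We have not optimized the dependence of the constants on $A$, $M$ and $B$.

## III. A Counterexample with Unequal Exit Probabilities

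One might expect similar guarantees whenever the agents know the true transition matrix $P$. They would then replace the first factor in (1) by $(P^\top\mu_{k,i-1})(\theta)$. For doubly stochastic $A$, this is the Diffusion HMM strategy of [9] with $\gamma=N$. It reproduces the centralized filter when $A=\pi\mathbf 1^\top$. On every other network it can fail completely.

**Theorem 4.** Let $A\ne\pi\mathbf 1^\top$, $B>0$ and $h,\varepsilon\in(0,1/2)$. There are a positive three-state transition matrix $P$, with off-diagonal entries at most $h$, and a likelihood model with $d>0$ and $\omega\le B$, such that the strategy run with the true $P$ has
$$p_\star^e\le\varepsilon\qquad\text{and}\qquad p_k^e\ge1-\varepsilon\quad\text{for every }k.$$

*Proof:* See Appendix E.

In the example, two states exchange probability much faster than either does with the third. The agents disagree slightly about these two states. Since the geometric mean is superadditive, each exchange adds a little pooled weight to the pair. This gain accumulates over the slow time scale and overwhelms the evidence. An equal-exit chain has no slower time scale on which it could accumulate.

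## Appendix A: Proof of Lemma 1

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$.

**(a)** We use contraction in Hilbert's projective metric, as in [11]. The normalizing sum in (2) is at most one by Hölder's inequality. After one step, therefore,
$$\mu_{k,i}(\theta)\ge\alpha e^{-B/\min_\ell\pi_\ell}.\tag{9}$$

Consider the map $\log m\mapsto\log(m+\beta\|m\|_1\mathbf 1)$ on positive vectors, and put $\mu=m/\|m\|_1$. Row $\theta$ of its Jacobian is a convex combination of the unit vector at $\theta$ and of $\mu$. The weight on $\mu$ is $\beta/(\mu(\theta)+\beta)\ge\alpha$. So the map contracts the oscillation (maximum minus minimum) of a difference of two inputs by the factor $1-\alpha$.

Adding log-likelihoods and averaging over neighbors do not increase the largest oscillation among the agents. By (9) the iterates lie in a bounded set. Letting the starting time tend to $-\infty$ proves (a).

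**(b)** Let $1+V$ be the supremum of $\mu_{k,i}(a)/\mu_{k,i}(b)$ over $k,i,a,b$, which is finite by (9). If a belief has largest ratio $1+v$, its smallest entry is at most $1/(1+v)$. After adding $\beta$, its largest ratio is at most
$$1+\frac{v}{1+\beta(1+v)}=\frac{(1+\beta)(1+v)}{1+\beta+\beta v},$$
which increases with $v$. Hence
$$1+V\le e^{\omega/\min_\ell\pi_\ell}\,\frac{(1+\beta)(1+V)}{1+\beta+\beta V},$$
and so $\beta V\lesssim\omega$. It follows that
$$|n^{ab}_{k,i}|\le\beta\Big(\frac1{\min_\theta\mu_{k,i}(\theta)}-\frac1{\max_\theta\mu_{k,i}(\theta)}\Big)\le M\beta V\lesssim\omega .$$
The powers of $A^\top-\mathbf 1\pi^\top$ decay geometrically, so (4) and (9) give
$$e_i^{ab}\triangleq\max_k\big(|n_{k,i}^{ab}|+|\delta_{k,i}^{ab}|\big)\lesssim\omega,\qquad \mu_{k,i}(\theta)\asymp\nu_i(\theta)\gtrsim\alpha.\tag{10}$$

Drop the index $i$, and set
$$s(\theta)=\frac{\beta}{\nu(\theta)},\qquad w_k(\theta)=\frac{\nu(\theta)}{\mu_k(\theta)}=\sum_c\nu(c)\exp(\delta_k^{c\theta}).$$
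Since $A\pi=\pi$, we have $\nu_{i+1}\propto L_\theta(\xi_{i+1})\prod_k(\mu_k+\beta)^{\pi_k}$. This is the recursion in (5) with
$$r_{i+1}(\theta)=\Gamma(s(\theta),w(\theta)),\qquad\Gamma(s,w)=\frac{\prod_k(1+sw_k)^{\pi_k}-1}{s}.$$

Superadditivity of the geometric mean and the arithmetic–geometric mean inequality give
$$\prod_kw_k^{\pi_k}\le\Gamma(s,w)\le\sum_k\pi_kw_k.$$
At $w=w(\theta)$, the left side equals $1/\sum_c\prod_k\mu_k(c)^{\pi_k}\ge1$. Since $\sum_k\pi_k\delta_k^{c\theta}=0$, the right side is at most $1+C\sum_c\nu(c)(e^{c\theta})^2$. This proves (5). ∎

We record two further consequences. The last bound and the identity $\mu_k-\nu=\mu_k(1-w_k)$ give
$$\|\mu_{k,i}-\nu_i\|_1+\sum_\theta\nu_i(\theta)(r_{i+1}(\theta)-1)\lesssim\sum_{a\ne b}\nu_i(a)\nu_i(b)e_i^{ab}.\tag{11}$$

Next, $\Gamma$ extends smoothly to $s=0$, so it is Lipschitz on the range $s\lesssim1$, $w_k\asymp1$. We have $w_k(a)/w_k(b)=\exp(-\delta_k^{ab})$, $s=\beta/(\mu_kw_k)$, and $|\beta/\mu_k(a)-\beta/\mu_k(b)|\asymp|n_k^{ab}|$. Therefore
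$$|r_{i+1}(a)-r_{i+1}(b)|\lesssim e_i^{ab}.\tag{12}$$

## Appendix B: Proof of Theorem 1

We may assume that $\alpha$ is smaller than a suitable constant, since (6) is trivial otherwise. Set
$$\Lambda=\log(1/\alpha),\qquad T=\lceil2/\alpha\rceil.$$
For a pair $S=\{a,b\}$ and a positive vector $m$, write $p(m)=m(a)/m(S)$. We need four lemmas.

### 1) An entropy balance

We use the decrease of relative entropy under Bayes updates, as in [12].

**Lemma 2.** Suppose the prediction $\eta_i=\mathbb P[\theta_i=\cdot\mid\mathcal F_{i-1}]$ is proportional to $\mu^\star_{i-1}+\beta r_i^\star$, where $r_i^\star\asymp1$ and $|r_i/r_i^\star-1|\le\epsilon\lesssim1$. Then
$$\mathbb E\max_\theta\frac{\mu_i^\star(\theta)}{\nu_i(\theta)}\lesssim1,\qquad d_{ab}^2\,\mathbb E\Big[\mu_i^\star(S)\big(p(\mu_i^\star)-p(\nu_i)\big)^2\Big]\lesssim\alpha\epsilon^2.\tag{13}$$

*Proof.* Let $\phi(u)=u-1-\log u$ and $I(x,y)=x\phi(y/x)$. The function $I$ is convex and homogeneous, hence subadditive. For any nonempty $S\subseteq\Theta$, put
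$$\mathcal H_S(m,m')=\min_{t>0}\sum_{\theta\in S}I(m(\theta),tm'(\theta)).$$
The minimizer is $t=m(S)/m'(S)$. The minimum is $m(S)$ times the KL divergence between the normalized restrictions of $m$ and $m'$ to $S$.

Abbreviate $\mu=\mu^\star_{i-1}$, $\nu=\nu_{i-1}$, $r=r_i$ and $r^\star=r_i^\star$. Let $\bar L$ and $\bar L'$ be the mixtures of $(L_\theta)_{\theta\in S}$ with weights proportional to $\eta_i$ and to $\nu+\beta r$. The chain rule gives
$$\mathbb E[\mathcal H_S(\mu_i^\star,\nu_i)\mid\mathcal F_{i-1}]=\mathcal H_S(\eta_i,\nu+\beta r)-\eta_i(S)D_{\rm KL}(\bar L\|\bar L').$$
The vector $\mu+\beta r^\star$ has mass at least one, so stationarity yields
$$\mathbb E\big[\eta_i(S)D_{\rm KL}(\bar L\|\bar L')\big]\le\mathbb E\big[\mathcal H_S(\mu+\beta r^\star,\nu+\beta r)-\mathcal H_S(\mu,\nu)\big].\tag{14}$$

First take $S=\Theta$. Put $f=\mu/\nu$ and $f'=(\mu+\beta r^\star)/(\nu+\beta r)$. Direct expansion shows that, in each coordinate,
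$$I(\mu+\beta r^\star,\nu+\beta r)-I(\mu,\nu)=\beta r^\star\phi(r/r^\star)-\mu\,\phi(f'/f)-\beta r^\star\phi(f'r/r^\star).$$
Use $t=1$ in (14), whose left side is nonnegative. Since $\mu\gtrsim\beta$, we obtain, in each coordinate,
$$\mathbb E\phi(f'/f)+\mathbb E\phi(f'r/r^\star)\lesssim\epsilon^2.$$

For $v\asymp1$ and all $u>0$, the identity $\phi(uv)=\phi(u)+\phi(v)+(u-1)(v-1)$ implies $\phi(uv)\lesssim\phi(u)+\phi(v)$. Also $\phi(v)\asymp\phi(1/v)$. We have $f'/f\asymp1$ because $\mu,\nu\gtrsim\beta$. Hence $\mathbb E\phi(f)\lesssim\epsilon^2$, which gives the first claim.

Now take $S=\{a,b\}$ and $t=\mu(S)/\nu(S)$. By subadditivity, the right side of (14) is at most $\beta\,\mathbb E\sum_Sr^\star\phi(tr/r^\star)$. Since $t$ lies between $f(a)$ and $f(b)$, this is $O(\alpha\epsilon^2)$. On the other side,
$$D_{\rm KL}(\bar L\|\bar L')\ge\int\big(\sqrt{\bar L}-\sqrt{\bar L'}\big)^2\ge\tfrac14d_{ab}^2\big(p(\eta_i)-p(\nu+\beta r)\big)^2.$$
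A Bayes update multiplies the mass of $S$, and the difference of the two values of $p$, by at most $e^{NB}$. This proves the second claim. ∎

### 2) Time spent near a tie

**Lemma 3.** Consider any law under which $\xi_t$ has density $L_{\theta_t}$ given $\theta_t$ and the past. Let $\rho_t$ be its exact filter, assumed positive, and suppose its prediction $\eta_t$ satisfies $\|\eta_t-\rho_{t-1}\|_1\lesssim\alpha$. With $p_t=p(\rho_t)$, for every $s>0$,
$$d_{ab}^2\sum_{t=1}^T\mathbb E\Big[\rho_t(S)\,p_t^2(1-p_t)^2\,\mathbb 1\{|p_t-\tfrac12|\le s\}\Big]\lesssim s+\omega.\tag{15}$$

*Proof.* Put $s'=s+2N\omega$. Define $\chi$ on $[0,1]$ by $\chi(\frac12)=\chi'(\frac12)=0$ and $\chi''(p)=\mathbb 1\{|p-\frac12|\le s'\}$. On the simplex, $\Psi(m)=m(S)\chi(p(m))$ lies in $[0,s']$ and is $2s'$-Lipschitz. Each prediction step thus changes $\Psi$ by $O(\alpha s')$.

Let $p=p(\eta_t)$ and $\bar L=pL_a+(1-p)L_b$. The Bayes step increases $\Psi$ in conditional mean by
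$$\eta_t(S)\Big(\int\chi(p_t)\bar L-\chi(p)\Big).$$
This is nonnegative, because $\int p_t\bar L=p$ and $\chi$ is convex. We always have $|p_t-p|\le N\omega$. So if $|p-\frac12|\le s+N\omega$, the increase equals
$$\tfrac12\eta_t(S)p^2(1-p)^2\int\frac{(L_a-L_b)^2}{\bar L}\ \ge\ \tfrac12\eta_t(S)p^2(1-p)^2d_{ab}^2.$$
Sum over $t$, and use $\alpha T\lesssim1$ and $\rho_t\asymp\eta_t$. ∎

### 3) Nearby states receive similar perturbations

**Lemma 4.** Fix the signals up to time $0$. Consider any law for the next $T$ steps under which, given all past states and signals, the state changes with probability $O(\alpha)$ and $\xi_t$ is then drawn from $L_{\theta_t}$. Then
$$\alpha\sum_{t=0}^{T-1}\mathbb E(e_t^{ab})^2\lesssim\Lambda d_{ab}^2+\alpha\Lambda^2.\tag{16}$$

*Proof.* Under Assumption 2, all likelihoods are comparable. Their KL and $\chi^2$ divergences are comparable to squared Hellinger distances, and marginal distances are at most joint ones. Writing $\mathbb E_c$ for expectation under $L_c$, we get
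$$\mathbb E_c(\zeta_k^{ab})^2\lesssim d_{ab}^2,\qquad|\mathbb E_c\zeta_k^{ab}|\lesssim d_{ab}(d_{ab}+d_{ac}).\tag{17}$$
For the second bound, $\pi_k\mathbb E_a\zeta_k^{ab}$ is a KL divergence, and $(\mathbb E_c-\mathbb E_a)\zeta_k^{ab}$ is controlled by Cauchy–Schwarz.

Omit the superscript $ab$, and use the norm $\|x\|^2=\sum_k\pi_kx_k^2$. By Jensen's inequality, $A^\top$ does not increase this norm. Put
$$u_t=A^\top(x_t+n_t),\qquad D_t=\|x_t\|^2-\|u_t\|^2.$$
Since $x_{k,t}+n_{k,t}$ lies between $0$ and $x_{k,t}$,
$$D_t\ge\sum_k\pi_k|n_{k,t}||x_{k,t}|\ge\|n_t\|^2.$$
By (10), $|x_{k,t}|\lesssim\Lambda$ and
$$|n_{k,t}|\asymp\frac{\beta}{\mu_{k,t}(a)}\,|1-\exp(x_{k,t})|\gtrsim\frac{\beta}{\nu_t(a)}\frac{|x_{k,t}|}{\Lambda}.$$
Consequently
$$\frac{\beta}{\nu_t(a)}\|x_t\|^2\lesssim\Lambda D_t.\tag{18}$$

For each state $c$, define
$$y_t^c=C_1\Lambda+\log\frac{\nu_t(a)}{\nu_t(c)},\qquad\Phi_t^c=y_t^c\|x_t\|^2.$$
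For a large constant $C_1$, we have $C_1\Lambda/2\le y_t^c\le2C_1\Lambda$, so $0\le\Phi_t^c\lesssim\Lambda^3$.

Condition on the past and on $\theta_{t+1}=c$. Let $z=\log(L_a/L_c)(\xi_{t+1})$, so that $\mathbb E_cz\le-d_{ac}^2$ and $\mathbb E_cz^2\lesssim d_{ac}^2$. By (3),
$$y_{t+1}^c\le y_t^c+\frac{C\beta}{\nu_t(a)}+z,\qquad\|x_{t+1}\|^2=\|u_t\|^2+2\langle u_t,A^\top\zeta_{t+1}\rangle+\|A^\top\zeta_{t+1}\|^2.$$
Multiply these and apply (17):
$$\mathbb E_c\Phi_{t+1}^c\le\Phi_t^c-y_t^cD_t+\frac{C\beta}{\nu_t(a)}\|u_t\|^2-d_{ac}^2\|u_t\|^2+C'\Lambda\Big(\|u_t\|d_{ab}(d_{ab}+d_{ac})+d_{ab}^2\Big).$$

Here $C$ does not depend on $C_1$. By (18), we can fix $C_1$ so that the second and third terms sum to at most $-\Lambda D_t$. By Young's inequality and $\|u_t\|\lesssim\Lambda$, the last two terms sum to at most $C''\Lambda^2d_{ab}^2$.

Replacing $\Phi_t^{\theta_{t+1}}$ by $\Phi_t^{\theta_t}$ costs $O(\alpha\Lambda^3)$ in expectation. Summing over $t$ gives
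$$\Lambda\sum_{t<T}\mathbb E\|n_t\|^2\le\Lambda\sum_{t<T}\mathbb ED_t\lesssim\Lambda^3+T\Lambda^2d_{ab}^2.$$
Finally, (4) and Young's convolution inequality give
$$\sum_{t<T}\|\delta_t\|^2\lesssim1+\sum_{t<T}\big(\|n_t\|^2+\|\zeta_{t+1}\|^2\big).$$
Together with (17), this proves (16). ∎

### 4) Revealing the path of blocks

Fix the signals up to time $0$, and define a law $\mathbb P_0$ as follows. Draw $\theta_0$ from $\nu_0$. Let $J_1,\dots,J_T$ be independent Bernoulli variables with mean $\alpha M$. If $J_t=1$, called a *refresh*, draw $\theta_t$ uniformly from $\Theta$. Otherwise keep $\theta_t=\theta_{t-1}$. This is the equal-exit chain started from $\nu_0$. Let $Y=(\xi_1,\dots,\xi_T)$ be its signals.

**Lemma 5.** Partition $\Theta$ into blocks so that $d_{ab}\ge\tau>0$ whenever $a,b$ lie in different blocks. Let $X$ be the sequence of blocks containing $\theta_0,\dots,\theta_T$. Then
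$$\mathbb E_0\big\|\mathbb P_0[\theta_T=\cdot\mid Y,X]-\mathbb P_0[\theta_T=\cdot\mid Y]\big\|_2^2\lesssim\alpha\Lambda/\tau^2.\tag{19}$$

*Proof.* The second posterior is the best mean-square approximation of the first by a function of $Y$. So it suffices to construct one good approximation. Let $g=\lceil4\Lambda/\tau^2\rceil$. We may assume that there are at least two blocks and that $g\le T/10$, as the claim is trivial otherwise.

For a block $G$, the transition matrix restricted to $G$ is symmetric with equal row sums. After normalization, it defines a chain on $G$ with uniform stationary law. For this stationary chain, let $H_u^G$ be the posterior of $\theta_T$ given $\xi_u,\dots,\xi_T$.

Suppose the last change of block is an entry into $G$ at time $s$. All transitions into $G$ have the same probability. Hence, given this event, $(\theta_t,\xi_t)_{s\le t\le T}$ has the law of the stationary chain on $G$ and is independent of the earlier path. In particular, the posterior given $(Y,X)$ is $H_s^G$.

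*Estimating the entry time.* Label each window $I_v=(T-vg,T-(v-1)g]$, for $1\le v\le T/g$, by the block of a maximum-likelihood state for its signals. If the window contains no refresh, the Bhattacharyya bound gives
$$\mathbb P_0[\text{wrong label}\mid\text{state path}]\le M(1-\tau^2/2)^g\le M\alpha^2.\tag{20}$$

Let $\hat G$ be the label of $I_1$. Let $\hat v$ be the least index such that $I_{\hat v}$ and $I_{\hat v+1}$ both have labels other than $\hat G$. Our approximation is $H_{\hat s}^{\hat G}$ with $\hat s=T-(\hat v-2)g$. If there is no such index, we use $\mathbb P_0[\theta_T=\cdot\mid Y,\ \theta_0,\dots,\theta_T\in\hat G]$.

Call the outcome *good* if the refresh times are more than $4g$ away from each other and from $0$ and $T$, and every refresh-free window is labeled correctly. The complement has probability
$$O(\alpha g+T\alpha^2g+T\alpha^2)=O(\alpha g).$$

On a good outcome $\hat G$ is correct, and at least one of any two consecutive windows is refresh-free. If the block never changes, then $\hat v$ does not exist and the approximation is exact. Otherwise, let the last entry time $s$ lie in $I_v$. No pair starting at an index below $v$ qualifies, while the pair $I_{v+1},I_{v+2}$ does. So $\hat v\in\{v,v+1\}$ and $s\le\hat s\le s+2g\le T$.

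*The cost of starting late.* Under the stationary chain on $G$, the vector $H_u^G$ is a martingale as $u$ decreases. Let $v_u^G\in[0,1]$ be its mean squared norm. Doob's inequality gives
$$\mathbb E\max_{s\le u\le s+2g}\|H_u^G-H_s^G\|_2^2\le9\,(v_s^G-v_{s+2g}^G).$$
An entry at a given time has probability at most $\alpha M$. The total mean-square error is therefore at most
$$O(\alpha g)+9\alpha M\sum_G\sum_{s=1}^{T-2g}(v_s^G-v_{s+2g}^G).$$
Each inner sum telescopes to at most $2g$, which proves (19). ∎

### 5) Proof of the theorem

**Step 1: Changes of measure.** Given $\mathcal F_0$, the true law has density $\mu_0^\star(\theta_0)/\nu_0(\theta_0)$ with respect to $\mathbb P_0$. Lemma 2 with $r^\star\equiv1$ shows that, for $Z\ge0$ and a number $m$,
$$\mathbb E_0Z\le m\ \text{ for every past}\quad\Longrightarrow\quad\mathbb EZ\lesssim m.\tag{21}$$

Define
$$W=\prod_{t:J_t=1}r_t(\theta_t),\qquad Z_t=1-\alpha M+\alpha\sum_\theta r_t(\theta),\qquad\frac{d\mathbb Q}{d\mathbb P_0}=\frac{W}{\prod_{t=1}^TZ_t}.$$
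Under $\mathbb Q$, given the past, a refresh to $\theta$ occurs with probability $\alpha r_t(\theta)/Z_t$. By (5), $\nu_t$ is the exact filter under $\mathbb Q$. Since $W\ge1$ and $1\le Z_t\le1+C\alpha$,
$$\mathbb E_0Z\le\mathbb E_0[WZ]\lesssim\mathbb E_{\mathbb Q}Z\qquad(Z\ge0).\tag{22}$$

**Step 2: Each agent is close to the network belief.** Apply Lemma 3 with $s=1/2$, and Lemma 4, both under $\mathbb Q$. Cauchy–Schwarz gives
$$\alpha\sum_{t<T}\mathbb E_{\mathbb Q}\big[\nu_t(a)\nu_t(b)e_t^{ab}\big]\lesssim\min\Big\{1,\frac{\sqrt\alpha}{d_{ab}}\Big\}\big(\sqrt\Lambda\,d_{ab}+\sqrt\alpha\,\Lambda\big)\lesssim\sqrt\alpha\,\Lambda.\tag{23}$$
By (11), (21), (22) and stationarity,
$$\mathbb E\|\mu_{k,i}-\nu_i\|_1\lesssim\sqrt\alpha\,\Lambda.\tag{24}$$

**Step 3: Chaining over scales.** Let $\nu_T'=\mathbb P_0[\theta_T=\cdot\mid Y]$. We claim that
$$\mathbb E_0\|\nu_T-\nu_T'\|_1\lesssim\sqrt\alpha\,\Lambda.\tag{25}$$
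Introduce the seminorm
$$[Z]=\mathbb E_0\sum_\theta\big|\mathrm{Cov}_0(Z,\mathbb 1\{\theta_T=\theta\}\mid Y)\big|\le2\,\mathbb E_0|Z|.$$
The $Z_t$ are functions of $Y$, so $\nu_T(\theta)=\mathbb E_0[W\mathbb 1\{\theta_T=\theta\}\mid Y]/\mathbb E_0[W\mid Y]$. Since $W\ge1$, the left side of (25) is at most $[W]$.

We build nested partitions of $\Theta$. Let $\Pi_0$ consist of singletons, and put $\tau_0=\sqrt{\alpha\Lambda}$. Let $\Pi_1$ consist of the connected components of the graph that joins $a,b$ when $d_{ab}<\tau_0$. For $j\ge1$, while $\Pi_j$ has several blocks, let $\tau_j$ be the least distance between two of them, and merge such a pair to form $\Pi_{j+1}$.

This ends with $\Pi_m=\{\Theta\}$ for some $m\le M$. The $\tau_j$ are nondecreasing, and the blocks of $\Pi_{j+1}$ have diameter at most $M\tau_j$.

Let $\sigma_j(\theta)$ be a fixed representative of the block of $\theta$ in $\Pi_j$, and set
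$$W_j=\prod_{t=1}^T\frac{r_t(\sigma_j(\theta_t))}{r_t(\sigma_j(\theta_{t-1}))}.$$
Then $W_m=1$, and $W_j$ is a function of $Y$ and the path of $\Pi_j$-blocks.

First, $W=W_0\prod_{t:J_t=1}r_t(\theta_{t-1})$, so
$$0\le W-W_0\le W\sum_tJ_t\big(r_t(\theta_{t-1})-1\big).$$
By (22), (11) and (23),
$$[W-W_0]\lesssim\alpha\sum_{t=1}^T\mathbb E_{\mathbb Q}\sum_\theta\nu_{t-1}(\theta)(r_t(\theta)-1)\lesssim\sqrt\alpha\,\Lambda.$$

Next, fix $0\le j<m$. Let $R$ be a constant bounding all $r_t$, let $|J|=\sum_tJ_t$, and let $\bar e_t=\max\{e_t^{ab}:d_{ab}\le M\tau_j\}$. Only refresh times contribute to $W_j$ and $W_{j+1}$, so (12) gives
$$|W_j-W_{j+1}|^2\lesssim R^{2|J|}\Big(\sum_tJ_t\bar e_{t-1}\Big)^2\le(2R^2)^{|J|}\sum_tJ_t\bar e_{t-1}^{\,2}.$$

The factor $(2R^2)^{|J|}$ has bounded mean. Reweighting $\mathbb P_0$ by it gives the same construction with a larger refresh probability, still $O(\alpha)$. Under this law $J_t$ is independent of $\bar e_{t-1}$, and Lemma 4 applies. Since $\tau_j\ge\tau_0$,
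$$\mathbb E_0|W_j-W_{j+1}|^2\lesssim\Lambda\tau_j^2+\alpha\Lambda^2\lesssim\Lambda\tau_j^2.\tag{26}$$

For $j=0$, this already gives $[W_0-W_1]\lesssim\sqrt\alpha\,\Lambda$. For $j\ge1$, the difference $Z=W_j-W_{j+1}$ is a function of $Y$ and the path $X$ of $\Pi_j$-blocks. Thus
$$\mathrm{Cov}_0(Z,\mathbb 1\{\theta_T=\theta\}\mid Y)=\mathbb E_0\Big[Z\big(\mathbb P_0[\theta_T=\theta\mid Y,X]-\nu_T'(\theta)\big)\,\Big|\,Y\Big].$$
Cauchy–Schwarz, (26) and Lemma 5 yield
$$[W_j-W_{j+1}]\lesssim\sqrt\Lambda\,\tau_j\cdot\frac{\sqrt{\alpha\Lambda}}{\tau_j}=\sqrt\alpha\,\Lambda.$$
Since $[W_m]=0$, summing over $j$ proves (25).

**Step 4: Forgetting.** The filters $\mu_T^\star$ and $\nu_T'$ use the same model, with priors $\mu_0^\star$ and $\nu_0$. We compare them by the minorization argument of [13].

Given $Y$, the state path is a Markov chain whose kernels do not depend on the prior. Row $a$ of each kernel is proportional to $P(a,b)v(b)$ for some positive vector $v$, where $P$ is the equal-exit matrix. As $\alpha\le P(a,b)\le1$, each kernel contracts $\ell^1$ distances by the factor $1-\alpha$.

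The two joint laws of $(\theta_0,Y)$ are at $\ell^1$ distance $\|\mu_0^\star-\nu_0\|_1$. So the two posteriors of $\theta_0$ differ in mean by at most twice this amount. Hence
$$\mathbb E\|\mu_T^\star-\nu_T'\|_1\le2(1-\alpha)^T\,\mathbb E\|\mu_0^\star-\nu_0\|_1\le\tfrac12\mathbb E\|\mu_0^\star-\nu_0\|_1.$$
With (21), (25) and stationarity, this gives $\mathbb E\|\mu_i^\star-\nu_i\|_1\lesssim\sqrt\alpha\,\Lambda$. Adding (24) proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

If $\alpha$ is bounded below, the claims follow from $p_\star^e\gtrsim\alpha$ and $d\lesssim\omega\le B$. So assume that $\alpha$ is small.

**Additive bounds.** In case (a), Lemma 2 applies with $r^\star\equiv1$ and $\epsilon=C\omega^2$. In case (b), for every state $b$,
$$\mathbb P[\theta_i=b\mid\theta_j,\ j<i]-(1-MK\alpha)\mathbb 1\{\theta_{i-1}=b\}\in[\alpha/K,\ MK\alpha].$$
Given the past states, $\theta_i$ is independent of the past signals. Conditioning on $\mathcal F_{i-1}$ therefore shows that Lemma 2 applies with $\epsilon\lesssim1$.

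Let $\Delta=C_2\omega$ in case (a) and $\Delta=C_2B$ in case (b), with $C_2\ge1$ chosen by (10) so that $|\delta_{k,i}^{ab}|\le\Delta$. Put $q_j=1/(1+e^{-j\Delta})$ for $j=1,2$. Since $\Delta\lesssim1$,
$$q_2-q_1\gtrsim\Delta,\qquad q_2-\tfrac12\le\Delta,\qquad1-q_2\gtrsim1.$$

Suppose the Bayes rule chooses $a$ and agent $k$ chooses $b\ne a$. Let $S=\{a,b\}$, $p=p(\mu_i^\star)$ and $q=p(\nu_i)$. Then $p\ge\frac12$ and $q\le q_1$, and the conditional excess error is $\mu_i^\star(S)(2p-1)$.

If $p\le q_2$, then $2p-1\lesssim\Delta\,p^2(1-p)^2\,\mathbb 1\{|p-\frac12|\le\Delta\}$. If $p>q_2$, then $p-q\gtrsim\Delta$, so
$$2p-1\le2(p-q)+2\Delta\lesssim(p-q)^2/\Delta.$$
Sum over pairs, using Lemma 3 with stationarity in the first case and Lemma 2 in the second:
$$p_k^e-p_\star^e\lesssim\frac{\alpha}{d^2}\Big(\Delta^2+\frac{\epsilon^2}{\Delta}\Big).$$
This proves (8) and part (b).

**The ratio.** We first show that, for the equal-exit chain,
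$$p_\star^e\gtrsim\frac{\alpha\Lambda}{\max\{d^2,\alpha^{3/4}\}}.\tag{27}$$
Choose distinct $a,b$ with $d_{ab}=d$, and let $n=\lfloor c_1\Lambda/\max\{d^2,\alpha^{3/4}\}\rfloor$. For a small constant $c_1$ and small $\alpha$,
$$n\ge1,\qquad n\alpha\le\alpha^{1/8},\qquad(1-\alpha M)^n\ge\tfrac12,\qquad nD_{\rm KL}(L_b\|L_a)+1\le\Lambda/16.$$

Let $f_j$ be the density of $\xi_1,\dots,\xi_n$ when the last $j$ states equal $b$ and the earlier ones equal $a$. We have $p_\star^e\ge\mathbb E\min\{\mu_n^\star(a),\mu_n^\star(b)\}$. Keeping only these state paths, started from $\theta_0=a$, gives
$$p_\star^e\ge\frac1{2M}\int\min\Big\{f_0,\ \alpha\sum_{j=1}^nf_j\Big\}\ge\frac{\alpha}{2M}\sum_{j=1}^n\int\min\Big\{\frac{f_0}{n\alpha},\ f_j\Big\}.$$

Under $f_j$, the positive part of $\log(f_j/f_0)$ has mean at most $jD_{\rm KL}(L_b\|L_a)+1\le\Lambda/16$. By Markov's inequality, $f_j/f_0\le\alpha^{-1/8}\le1/(n\alpha)$ with probability at least $1/2$. Each integral in the last sum is thus at least $1/2$, which proves (27).

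If $d^2\ge\alpha^{3/4}$, then (8) and (27) give (7). Otherwise $p_\star^e\gtrsim\alpha^{1/4}\Lambda$, and Theorem 1 gives
$$p_k^e-p_\star^e\le\mathbb E\|\mu_{k,i}-\mu_i^\star\|_1\lesssim\sqrt\alpha\,\Lambda\lesssim p_\star^e/\Lambda .\qquad∎$$

## Appendix D: Proof of Theorem 3

Give agent $\ell$ a signal $\xi\in\{\pm1\}$ with $L_\ell(\xi|\theta)=(1+s_\theta\xi)/2$, and give the other agents constant signals. Apart from independent randomization, the output of agent $k$ at time $i$ is then $\mathcal F_{i-1}$-measurable. Let $\eta_i=(1-\alpha M)\mu_{i-1}^\star+\alpha$ be the prediction.

**(a)** Take $s_a=\sqrt\alpha$ for one state $a$, and $s_\theta=0$ for the others. With $p=\eta_i(a)$,
$$\mu_i^\star(a)-p=\frac{\sqrt\alpha\,\xi\,p(1-p)}{1+\sqrt\alpha\,p\,\xi}.$$
Given $\mathcal F_{i-1}$, the two possible values differ by at least $2\sqrt\alpha\,p(1-p)$, and each has probability at least $1/4$. Every strategy therefore has mean error at least $\frac12\sqrt\alpha\,\mathbb E[p(1-p)]$.

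Let $v=\mathrm{Var}\,\mu_i^\star(a)$, so that $\mathrm{Var}\,p=(1-\alpha M)^2v$. By stationarity,
$$\alpha Mv\le v-\mathrm{Var}\,p=\mathbb E(\mu_i^\star(a)-p)^2\le\alpha\,\mathbb E[p(1-p)].$$
Also $\mathbb E[p(1-p)]\ge(M-1)/M^2-v$. Together these give $\mathbb E[p(1-p)]\ge(M-1)/(2M^2)$, which proves (a).

**(b)** Take the $s_\theta$ to be distinct constants, small enough for Assumption 2. The window test in (20), with singleton blocks and $\tau=d$, shows that $p_\star^e\lesssim\alpha\Lambda$. Every strategy satisfies
$$1-p_k^e\le\mathbb E\max_\theta\eta_i(\theta)=(1-\alpha M)(1-p_\star^e)+\alpha.$$
Hence, for small $\alpha$,
$$p_k^e-p_\star^e\ge\alpha(M-1-Mp_\star^e)\ge\alpha/2\gtrsim p_\star^e/\Lambda.\qquad∎$$

## Appendix E: Proof of Theorem 4

Since $A\ne\pi\mathbf 1^\top$, some row $\ell$ of $A$ is not constant. Let $\Theta=\{0,+,-\}$. Only agent $\ell$ is informative, with $\xi\in\{\pm1\}$ and
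$$L_\ell(\xi|0)=\tfrac12,\qquad L_\ell(\xi|\pm)=\tfrac12(1\pm\sigma\xi).$$
The off-diagonal transition probabilities are
$$P(0,\pm)=\varepsilon\lambda/4,\qquad P(\pm,0)=\lambda,\qquad P(\pm,\mp)=(1-\lambda)h.$$
State $0$ has stationary probability at least $1-\varepsilon/2$, so $p_\star^e\le\varepsilon/2$.

We will fix a small $\sigma$ and then let $\lambda\to0$. Constants in this appendix do not depend on $\lambda$. Since $P$ is positive, the steady state exists by the proof of Lemma 1(a).

The beliefs are the normalizations of weights that evolve by
$$m_{k,i}(\theta)=\big(2L_\ell(\xi_i|\theta)\big)^{A_{\ell k}/\pi_\ell}\prod_j\big(P^\top m_{j,i-1}\big)(\theta)^{A_{jk}}.\tag{28}$$
This recursion is order-preserving and homogeneous of degree one.

**Step 1: The pair $\{+,-\}$ gains weight from pure noise.** Run (28) on $\{+,-\}$ alone, with flip probability $h$ and independent fair signals. Write its weights as $\exp(y_{k,i}\pm x_{k,i})$, with $x_i$ in steady state. Put $\kappa=1-2h$.

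The prediction step preserves $e^y\cosh x$ and maps $x$ to $x'$, where $\tanh x'=\kappa\tanh x$. Since $|x'|\le\kappa|x|$, we have $x=O(\sigma)$ and $x'=\kappa x+O(\sigma^3)$. Thus
$$x_{k,i}=\sigma\sum_{s\ge1}\kappa^{s-1}\frac{[A^s]_{\ell k}}{\pi_\ell}\,\xi_{i-s+1}+O(\sigma^3).$$
At time $i$, the average $\sum_k\pi_ky_{k,i}$ increases by
$$\gamma_i=\sum_k\pi_k\log\frac{\cosh x_{k,i-1}}{\cosh x'_{k,i-1}}+\tfrac12\log(1-\sigma^2).$$
Using $\sum_k[A^s]_{\ell k}\pi_k=\pi_\ell$, we find
$$\mathbb E\gamma_i=\frac{\sigma^2(1-\kappa^2)}2\sum_{s\ge1}\kappa^{2s-2}\sum_k\pi_k\Big(\frac{[A^s]_{\ell k}}{\pi_\ell}-1\Big)^2+O(\sigma^4).$$

The term $s=1$ is positive. Fix $\sigma$ so small that $\omega\le B$ and $\mathbb E\gamma_i=2c>0$. By the ergodic theorem,
$$U=\sup_{n\ge0}\Big(cn-\sum_{t=1-n}^0\gamma_t\Big)<\infty\quad\text{almost surely}.$$
The law of $U$ does not depend on $\lambda$.

**Step 2: The gain accumulates.** In the three-state system, all entries of $P$ are at least a constant times $\lambda$, and $P(\theta,+)\asymp P(\theta,-)$. Hence $\mu_k(\theta)\gtrsim\lambda$ and $\mu_k(+)\asymp\mu_k(-)$, which imply $P^\top\mu_k\asymp\mu_k$. The prediction step thus changes log-belief ratios by a bounded amount. As in (4), the disagreement is bounded, so $\mu_k\asymp\nu$. Define
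$$Z_i=\log\frac{\sqrt{\nu_i(+)\nu_i(-)}}{\nu_i(0)}\ \ge\ -\log(1/\lambda)-C.$$

Let $n=\lceil\log^2(1/\lambda)\rceil$, and condition on $\theta_t=0$ for $-n<t\le0$. This event has probability at least $1-\varepsilon/2-n\lambda$. The signals in this interval are then fair. Extend them to a two-sided fair sequence to define the system of Step 1.

Let $s$ be the last time in $[-n,0]$ with $Z_s\ge\frac12\log(1/\lambda)$, or $s=-n$ if there is none. Start (28) at time $s$ from $m_{k,s}=\mu_{k,s}$.

We have $m_{k,s}(\pm)\gtrsim\sqrt{\nu_s(+)\nu_s(-)}\exp(\pm x_{k,s})$. Discard the inflow from state $0$, and compare with the system of Step 1 by monotonicity:
$$\sum_k\pi_k\log\sqrt{m_{k,0}(+)m_{k,0}(-)}\ge\log\sqrt{\nu_s(+)\nu_s(-)}-C-U+|s|\big(c+\log(1-\lambda)\big).$$

Meanwhile, $\sum_k\pi_k\log m_{k,t}(0)$ starts at no more than $\log\nu_s(0)$. It increases by at most $C$ in the first step. In each later step it increases by at most $C\lambda e^{Z_{t-1}}\le C\sqrt\lambda$. For small $\lambda$, subtraction gives
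$$Z_0\ge Z_s-C-U+c|s|/2.$$

In either case of the definition of $s$, it follows that $Z_0\ge\frac12\log(1/\lambda)-C-U$. So, with conditional probability tending to one, every agent prefers $+$ and $-$ to the true state $0$. Therefore
$$\liminf_{\lambda\to0}p_k^e\ge1-\varepsilon/2\qquad\text{for every }k,$$
and any sufficiently small $\lambda\le h$ proves the theorem. ∎
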